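\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Left-Invariant Intrinsic Chronometers: A Short Proof]{Left-Invariant Intrinsic Chronometers on Lie Groups Are Sub-Lorentzian: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of R.\,G.~Beden's theorem that a left-invariant intrinsic chronometer on a connected Lie group comes from exactly one left-invariant sub-Lorentzian structure. The cone and the anti-norm are defined together by one formula. Each of the two inequalities between the given chronometer and the sub-Lorentzian one is obtained by differentiating a single real function along a curve, and so is uniqueness. The Chow--Rashevskii condition is deduced afterwards from the Frobenius theorem. No estimates for long products and no approximation of controls are needed. The proof also shows that the axiom on chronological diamonds can be replaced by the requirement that the chronological future of the identity have an interior point.
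\end{abstract}

\maketitle

\section{Introduction}

On a homogeneous space, a few metric axioms can force an infinitesimal structure to exist. The model result is due to V.\,N.~Berestovskii~\cite{Ber}: the left-invariant intrinsic metrics compatible with the topology of a connected Lie group are the Carnot--Carath\'eodory--Finsler ones. An exposition can be found in the book of E.~Le~Donne~\cite{LD}.

In the Lorentzian counterpart of this question the triangle inequality is reversed. The metric becomes a time separation function, or chronometer, as in the length spaces of M.~Kunzinger and C.~S\"amann~\cite{KS}. The norm becomes a concave anti-norm on a convex cone, as in the works of E.~Minguzzi~\cite{Min} and of L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{LP}. V.\,N.~Berestovskii and V.\,M.~Gichev~\cite{BG1,BG2} related left-invariant ``antimetrics'' to semigroups and stated an analog of Berestovskii's theorem within their own system of axioms.

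Recently R.\,G.~Beden~\cite[Theorem~4.1]{Beden} proved that a chronometer obeying the six axioms of Section~\ref{sec:def} is generated by a unique left-invariant sub-Lorentzian structure. His is the only proof of this statement known to us. It obtains the cone as a limit of dilated pieces of the future. It derives the Chow--Rashevskii condition by factoring group elements into many small steps, with errors controlled by six lemmas of Berestovskii. It bounds the length of a curve by means of piecewise exponential approximation and the inequalities of Jensen and Gronwall.

Our aim is to prove the whole of this theorem without any of these three constructions; see Theorem~\ref{thm:main}. Apart from elementary Lie theory, we use only separation of convex sets, Lebesgue's theorems on monotone and absolutely continuous functions, and the Frobenius theorem. No result of the works mentioned above enters the proof.

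\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
The region under the graph of $\tau(e,\cdot)$ is a semigroup $\Sigma$ in $G\times\mathbb R$. Lift an admissible curve to $G\times\mathbb R$ by recording its length. To first order, the lift moves by right multiplication by elements of $\Sigma$. Hence its distance from $\Sigma$, measured in a \emph{right}-invariant metric, cannot grow, and so length never exceeds $\tau$. In the other direction, a linear function of exponential coordinates serves as a local clock in which all $\tau$-admissible curves are Lipschitz and can be differentiated. Only when the two chronometers are known to agree do we turn to the Chow--Rashevskii condition. At that point it says just that a set with interior does not fit into a subgroup of smaller dimension.

\vspace{1ex}
Several ingredients are borrowed. Lemma~\ref{lem:blowup} isolates an argument used repeatedly in~\cite{Beden}; it is also the standard argument for tangent wedges of closed semigroups~\cite{HHL}. Lemmas~\ref{lem:clock} and~\ref{lem:upper} shorten the corresponding step of~\cite{Beden}, from which we take the reparametrization by a linear functional and the differentiation of the $\tau$-length. Recording length in an extra coordinate is a known device; see~\cite{BG1,Min}. The principle that curves directed by the tangent wedge of a closed semigroup stay in it belongs to Lie semigroup theory~\cite{HHL,Law,Neeb}. We prove the case we need (Lemma~\ref{lem:lower}) by the distance function method from the theory of flow-invariant sets~\cite{Bony,Brezis}. The functions used for uniqueness are local versions of the steep time functions of causality theory; see~\cite{Min}. Our contribution is the way these tools are combined and ordered.

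\section{Local Coordinates and Linear Majorants}

Throughout, $G$ is a connected finite-dimensional Lie group, $e$ is its identity, and $|\cdot|$ is any Euclidean norm on its Lie algebra $L$. We write $\log$ for the inverse of $\exp$ near $e$. A sum with a term equal to $-\infty$ is understood to be $-\infty$. We record two elementary facts.

\begin{lemma}\label{lem:coord}
Suppose that $x_n,y_n\to0$ in $L$, $t_n\to0^+$, and $(y_n-x_n)/t_n\to u$. Then for large $n$ we have $\exp(-x_n)\exp(y_n)=\exp(t_nu_n)$, where $u_n\to u$.
\end{lemma}

\begin{proof}
The map $R(x,y):=\log(\exp(-x)\exp y)-(y-x)$ is smooth near $(0,0)$. We have $R(x,x)=0$, and $\partial_yR(0,0)=0$ because $R(0,y)=0$. By the mean value inequality, $R(x_n,y_n)=o(|y_n-x_n|)=o(t_n)$.
\end{proof}

Call a linear functional $\xi$ on $L$ a \emph{strict majorant} of a function $\mu$ if $\xi\ge\mu+\varepsilon|\cdot|$ on $L$ for some $\varepsilon>0$.

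\begin{lemma}\label{lem:major}
Let $\mu:L\to[0,+\infty)\cup\{-\infty\}$ be upper semicontinuous, positively homogeneous and concave, with $\mu(0)=0$. If the cone $K=\{\mu\ge0\}$ contains no line, then $\mu$ has strict majorants and is their pointwise infimum.
\end{lemma}

\begin{proof}
A proper, lower semicontinuous, positively homogeneous convex function is the supremum of the linear functionals below it~\cite[Corollary~13.2.1]{Rock}. So $\mu$ is the infimum of the linear functionals $\xi\ge\mu$. The convex hull of the unit vectors of $K$ is compact and misses $0$, so separation gives a linear functional $\eta$ with $\eta\ge|\cdot|$ on $K$ (take $\eta=0$ if $K=\{0\}$). If $\xi\ge\mu$, then $\xi+\varepsilon\eta$ is a strict majorant for every $\varepsilon>0$.
\end{proof}

\section{Basic Definitions}\label{sec:def}

The definitions are those of~\cite{Beden}. Given $\tau:G\times G\to[0,+\infty]\cup\{-\infty\}$, put
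\[
I^+(p):=\{x:\tau(p,x)>0\},\qquad I(p,q):=\{x:\tau(p,x)>0,\ \tau(x,q)>0\}.
\]
A \emph{$\tau$-admissible curve} is a continuous map $\gamma:[a,b]\to G$ with $\tau(\gamma(s),\gamma(t))\ge0$ whenever $s<t$. Its \emph{$\tau$-length} is
\[
L_\tau(\gamma):=\inf\Big\{\sum_{i=1}^m\tau\big(\gamma(s_{i-1}),\gamma(s_i)\big):\ a=s_0<\dots<s_m=b\Big\}.
\]
The axioms of a \emph{left-invariant intrinsic chronometer} are the following.

\begin{enumerate}
\item \textbf{Left-invariance:} $\tau(ag,ah)=\tau(g,h)$ for all $a,g,h$.
\item \textbf{Reflexivity and antisymmetry:} $\tau(g,g)=0$, and the values $\tau(g,h)$, $\tau(h,g)$ are both nonnegative only when $g=h$.
\item \textbf{Reverse triangle inequality:} $\tau(g_1,g_3)\ge\tau(g_1,g_2)+\tau(g_2,g_3)$.
\item \textbf{Local upper semicontinuity:} for some open $U_0\ni e$, all the sets $\{\tau\ge c\}\cap(U_0\times U_0)$ with $c\ge0$ are relatively closed in $U_0\times U_0$.
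\item \textbf{Consistency with the topology:} each neighborhood $U$ of each point $x$ contains points $p,q$ with $x\in\operatorname{int}I(p,q)$ and $I(p,q)\subset U$. In particular, the sets $\operatorname{int}I(p,q)$ are a base of the topology.
\item \textbf{Intrinsic nature:} if $g\ne h$ and $\tau(g,h)\ge0$, then $\tau$-admissible curves from $g$ to $h$ exist, and $\tau(g,h)$ is the supremum of their $\tau$-lengths.
\end{enumerate}

Since $I(p,q)\subset I^+(p)=p\,I^+(e)$, properties 1 and 5 imply
\begin{equation}\label{eq:five}
\operatorname{int}I^+(e)\ne\varnothing. \tag{$5'$}
\end{equation}

\begin{definition}\label{def:structure}
A triple $(G,C_0^+,\nu_0)$ is a \emph{left-invariant sub-Lorentzian structure} if:
\begin{enumerate}
\item[(a)] $C_0^+\subset L$ is a closed convex cone that is pointed, i.e., $C_0^+\cap(-C_0^+)=\{0\}$;
\item[(b)] the \emph{anti-norm} $\nu_0:L\to[0,+\infty)\cup\{-\infty\}$ is upper semicontinuous, is finite exactly on $C_0^+$, and satisfies $\nu_0(\lambda u)=\lambda\nu_0(u)$ and $\nu_0(u+v)\ge\nu_0(u)+\nu_0(v)$ for $\lambda>0$ and $u,v\in L$;
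\item[(c)] $C_0^+\ne\{0\}$, the anti-norm is positive on the relative interior of $C_0^+$, and the span of $C_0^+$ generates the Lie algebra $L$ (the Chow--Rashevskii condition).
\end{enumerate}
\end{definition}

Let $l_g$ be the left translation by $g$. The \emph{control} of an absolutely continuous curve $\gamma:[a,b]\to G$ is $u(t):=(dl_{\gamma(t)})_e^{-1}\dot\gamma(t)\in L$. The curve is \emph{$C_0^+$-admissible} if $u(t)\in C_0^+$ almost everywhere, and its \emph{length} is then
\[
\ell(\gamma):=\int_a^b\nu_0(u(t))\,dt .
\]
The integral exists and is finite, since by (b) the function $\nu_0$ is Borel and at most a constant times $|\cdot|$. The \emph{generated chronometer} $\tau_c(g,h)$ is the supremum of the lengths of $C_0^+$-admissible curves from $g$ to $h$, with $\sup\varnothing=-\infty$. Translating and concatenating curves shows that $\tau_c$ has properties 1 and 3. Nothing in this paragraph requires condition~(c).

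\section{Main Theorem}

Under properties 1--6, the following is Theorem~4.1 of~\cite{Beden}.

\begin{theorem}\label{thm:main}
Let $\tau$ have properties 1--6, or only properties 1--4, 6 and~\eqref{eq:five}. Then $G$ carries exactly one left-invariant sub-Lorentzian structure $(G,C_0^+,\nu_0)$ for which $\tau_c=\tau$ on $G\times G$. It is given by
\begin{gather}
C_0^+=\{u\in L:\ \tau(e,\exp tu)\ge0\text{ for all sufficiently small }t>0\},\label{eq:cone}\\
\nu_0(u)=\lim_{t\to0^+}\frac{\tau(e,\exp tu)}{t}=\inf_{t>0}\frac{\tau(e,\exp tu)}{t}\qquad(u\in L).\label{eq:nu}
\end{gather}
\end{theorem}

\begin{proof}
Write $T(g):=\tau(e,g)$. By properties 1--3,
\begin{equation}\label{eq:T}
\tau(g,h)=T(g^{-1}h),\qquad T(e)=0,\qquad T(gh)\ge T(g)+T(h).
\end{equation}
By property 4, $T$ is upper semicontinuous on $U_0$ (note that $\{T\ge c\}=\{T\ge0\}$ for real $c<0$). In particular, $T<1$ near $e$. Define
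\[
\nu_0(u):=\inf_{t>0}\frac{T(\exp tu)}{t}\in[0,+\infty)\cup\{-\infty\}\quad(u\in L),\qquad C_0^+:=\{\nu_0\ge0\}.
\]

\medskip
\noindent\textit{The cone and the anti-norm.} Their properties come from one lemma.

\begin{lemma}\label{lem:blowup}
If $t_n\to0^+$ and $u_n\to u$, then $\displaystyle\limsup_{n\to\infty}\frac{T(\exp t_nu_n)}{t_n}\le\nu_0(u)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blowup}]
Let $c$ be a real number smaller than the upper limit. Along a subsequence, $T(\exp t_nu_n)\ge ct_n$. Take $t>0$ with $\exp tu\in U_0$, and let $k_n:=\lceil t/t_n\rceil$, so that $k_nt_n\to t$. By~\eqref{eq:T}, $T(\exp k_nt_nu_n)\ge ck_nt_n$, and semicontinuity gives $T(\exp tu)\ge ct$. This holds for all small $t>0$, and hence, by~\eqref{eq:T}, for all $t>0$. Thus $\nu_0(u)\ge c$.
\end{proof}

Taking $u_n=u$ shows that the infimum defining $\nu_0$ is also the limit as $t\to0^+$. This proves~\eqref{eq:nu}, and~\eqref{eq:cone} follows. By its definition, $\nu_0$ is positively homogeneous and $\nu_0(0)=0$. If $u_n\to u$, then the inequality $\nu_0(u_n)\le nT(\exp(u_n/n))$ and the lemma give $\limsup\nu_0(u_n)\le\nu_0(u)$, so $\nu_0$ is upper semicontinuous. By Lemma~\ref{lem:coord}, $\exp(u/n)\exp(v/n)=\exp(w_n/n)$ with $w_n\to u+v$, and so
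\[
\nu_0(u)+\nu_0(v)\le\limsup_{n\to\infty}\,nT\big(\exp(w_n/n)\big)\le\nu_0(u+v).
\]
Consequently, $C_0^+$ is a closed convex cone. If $\pm u\in C_0^+$, then property 2 gives $\exp tu=e$ for all $t>0$, so $u=0$. Conditions (a) and (b) of Definition~\ref{def:structure} therefore hold, and $\tau_c$ is defined.

\medskip
\noindent\textit{The inequality $\tau_c\le\tau$.} This is the content of the next lemma.

\begin{lemma}\label{lem:lower}
Every $C_0^+$-admissible curve $\gamma:[a,b]\to G$ satisfies $\ell(\gamma)\le\tau(\gamma(a),\gamma(b))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Cutting $\gamma$ into short arcs and using properties 1 and 3, we may assume that $\gamma(a)=e$ and $\gamma(b)\in U_0$. By~\eqref{eq:T}, the set
\[
\Sigma:=\{(g,c)\in G\times\mathbb R:\ c\le T(g)\}
\]
is a subsemigroup of the Lie group $G\times\mathbb R$ and contains $(e,0)$. Let $d$ be the distance of a right-invariant Riemannian metric on $G\times\mathbb R$. The function $D(x):=d(x,\Sigma)$ is $1$-Lipschitz. For $\sigma\in\Sigma$ we have $\Sigma\sigma\subset\Sigma$, and therefore
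\[
D(x\sigma)\le d(x\sigma,\Sigma\sigma)=D(x).
\]

Let $u$ be the control of $\gamma$, and consider the absolutely continuous curve
\[
\Gamma(t):=\Big(\gamma(t),\ \int_a^t\nu_0(u(s))\,ds\Big).
\]
For almost every $t$ we have $u(t)\in C_0^+$, and the curves $h\mapsto\Gamma(t+h)$ and $h\mapsto\Gamma(t)\sigma_h$, where $\sigma_h:=\big(\exp(hu(t)),\,h\nu_0(u(t))\big)$, have the same position and velocity at $h=0$. By the definition of $\nu_0$, $\sigma_h\in\Sigma$ for $h>0$. Hence, as $h\to0^+$,
\[
D(\Gamma(t+h))\le D(\Gamma(t)\sigma_h)+o(h)\le D(\Gamma(t))+o(h).
\]
The nonnegative absolutely continuous function $D\circ\Gamma$ thus has nonpositive derivative almost everywhere. It vanishes at $a$, so it vanishes at $b$. This means that $(\gamma(b),\ell(\gamma))$ lies in the closure of $\Sigma$. Since $T$ is upper semicontinuous at $\gamma(b)$, we get $\ell(\gamma)\le T(\gamma(b))$.
\end{proof}

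\medskip
\noindent\textit{The inequality $\tau\le\tau_c$.} We begin with a local clock.

\begin{lemma}\label{lem:clock}
There are a linear functional $\xi$ and an open ball $V\subset L$ centered at $0$, on which $\exp$ is a diffeomorphism onto its image, such that
\begin{equation}\label{eq:clock}
\tau(\exp x,\exp y)+|y-x|\le\xi(y-x)\qquad(x,y\in V).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
By Lemma~\ref{lem:major}, $\nu_0$ has a strict majorant. A large multiple $\xi$ of it satisfies $\xi(u)>\nu_0(u)+1$ for all unit vectors $u$. Suppose that~\eqref{eq:clock} fails for pairs $x_n,y_n\to0$. Then $t_n:=|y_n-x_n|>0$, and we may assume that $(y_n-x_n)/t_n$ tends to a unit vector $u$. Divide the violated inequality by $t_n$. Lemmas~\ref{lem:coord} and~\ref{lem:blowup} then give $\nu_0(u)+1\ge\xi(u)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
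Every $\tau$-admissible curve $\gamma:[a,b]\to G$ satisfies $L_\tau(\gamma)\le\tau_c(\gamma(a),\gamma(b))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
If $\gamma$ is cut into arcs, then $L_\tau(\gamma)$ is at most the sum of their $\tau$-lengths, because partitions can be joined. Since $\tau_c$ has properties 1 and 3, we may therefore assume that $\gamma=\exp z$ with $z:[a,b]\to V$ continuous.

By~\eqref{eq:clock}, $\xi\circ z$ is nondecreasing. So $s\mapsto s+\xi(z(s))$ is an increasing homeomorphism onto an interval. Take it as the new parameter, keeping the notation. This does not change $L_\tau(\gamma)$, and now
\[
\tau(\gamma(s),\gamma(t))+|z(t)-z(s)|\le t-s\qquad(s<t).
\]
Both terms on the left are nonnegative. In particular, $\gamma$ is Lipschitz; let $u$ be its control.

Put $F(t):=L_\tau(\gamma|_{[a,t]})\in[0,t-a]$, with $F(a):=0$. Appending the point $t$ to partitions of $[a,s]$ gives
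\[
F(t)-F(s)\le\tau(\gamma(s),\gamma(t))\le t-s\qquad(s<t).
\]
Thus $t-F(t)$ is nondecreasing. By Lebesgue's theorem, a nondecreasing function is differentiable almost everywhere, and the integral of its derivative is at most its increment. Hence $F(b)\le\int_a^bF'(t)\,dt$.

If $F$ and $\gamma$ are differentiable at $t\in(a,b)$, then $\gamma(t)^{-1}\gamma(t+h)=\exp\big(hu(t)+o(h)\big)$, and Lemma~\ref{lem:blowup} yields
\[
\max\{0,F'(t)\}\le\limsup_{h\to0^+}\frac{\tau(\gamma(t),\gamma(t+h))}{h}\le\nu_0(u(t)).
\]
So $\gamma$ is $C_0^+$-admissible, and $L_\tau(\gamma)=F(b)\le\ell(\gamma)\le\tau_c(\gamma(a),\gamma(b))$.
\end{proof}

If $g\ne h$ and $\tau(g,h)\ge0$, then Lemma~\ref{lem:upper} and property 6 give $\tau(g,h)\le\tau_c(g,h)$. For $g=h$ this follows by taking a constant curve, and for $\tau(g,h)=-\infty$ it is trivial. We have proved that $\tau=\tau_c$.

\medskip
\noindent\textit{Nontriviality and the Chow--Rashevskii condition.} Only here do we use~\eqref{eq:five}. Since $\tau_c=\tau$ takes a positive value, $\nu_0(u_*)>0$ for some $u_*$. In particular, $C_0^+\ne\{0\}$. If $u$ is in the relative interior of $C_0^+$, then $u-\varepsilon u_*\in C_0^+$ for a small $\varepsilon>0$, so $\nu_0(u)\ge\varepsilon\nu_0(u_*)>0$.

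Let $\widetilde L$ be the subalgebra generated by $C_0^+$, and let $H$ be the connected Lie subgroup, possibly not closed, with Lie algebra $\widetilde L$. By the Frobenius theorem, the cosets $gH$ are the leaves of a foliation tangent to the left translates of $\widetilde L$. In a foliation chart, the transverse coordinates of a $C_0^+$-admissible curve are absolutely continuous with zero derivative almost everywhere, and hence constant. So every such curve stays in one leaf, and $\tau=\tau_c$ gives $I^+(e)\subset H$. If $\widetilde L\ne L$, then $H$ is a second countable immersed submanifold of positive codimension and has measure zero, contrary to~\eqref{eq:five}. Thus $\widetilde L=L$, and condition (c) holds.

\medskip
\noindent\textit{Uniqueness.} Let a structure $(G,C',\nu')$, with length functional $\ell'$, also generate $\tau$. Arcs of one-parameter subgroups show that $T(\exp tu)\ge t\nu'(u)$ for $t>0$. Hence $\nu'\le\nu_0$.

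For the opposite inequality, let $\xi\ge\nu'+\varepsilon|\cdot|$ be any strict majorant of $\nu'$, and put $f:=\xi\circ\log$. The functional $df_g\circ(dl_g)_e$ on $L$ depends continuously on $g$ and equals $\xi$ at $g=e$. For $g$ in a small compact neighborhood $N\subset U_0$ of $e$, it is within $\varepsilon$ of $\xi$ in norm, and so it majorizes $\nu'$. By integration,
\begin{equation}\label{eq:calib}
\ell'(\gamma)\le f(g)\quad\text{for each $C'$-admissible curve $\gamma$ in $N$ from $e$ to $g$.}
\end{equation}

When $g$ is close enough to $e$, all $C'$-admissible curves from $e$ to $g$ lie in $N$. Otherwise there would be points $g_n\to e$ and $x_n\in\partial N$ with $\tau(e,x_n)\ge0$ and $\tau(x_n,g_n)\ge0$. By property 4, a limit point $x\in\partial N$ of $(x_n)$ would satisfy $\tau(e,x)\ge0$ and $\tau(x,e)\ge0$. Since $x\ne e$, this contradicts property 2.

Thus~\eqref{eq:calib} gives $T\le f$ near $e$. So $T(\exp tu)\le t\,\xi(u)$ for every $u\in L$ and all small $t>0$, whence $\nu_0\le\xi$. By Lemma~\ref{lem:major}, the infimum over $\xi$ gives $\nu_0\le\nu'$. Therefore $\nu'=\nu_0$ and $C'=\{\nu'\ge0\}=C_0^+$.
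\end{proof}

\begin{remark}
Without~\eqref{eq:five}, the same proof shows that a function with properties 1--4 and 6 is generated by a unique pair satisfying (a) and (b). Condition (c) can then fail. An example on $G=\mathbb R^2$ is given by $T(x,0)=x$ for $x\ge0$ and $T=-\infty$ elsewhere.
\end{remark}

\section{Conclusion}

We have reproved the inverse theorem of~\cite{Beden} in full, including uniqueness, the explicit formulas and the Chow--Rashevskii condition. The proof also separates the roles of the axioms. Properties 1--4 produce the cone, the anti-norm and the inequality $\tau_c\le\tau$. Property 6 turns this inequality into an equality. Property 5 is needed only for the nondegeneracy condition (c), and only through the existence of an interior point of $I^+(e)$.

\end{document}
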